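# Optimal Rates for Federated Variational Inequalities With and Without Sample Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated stochastic variational inequalities (VIs) in which every sample defines a monotone $L$-Lipschitz operator, as in min-max learning with smooth convex-concave losses. There are $M$ machines and $R$ rounds, and each machine makes $K$ oracle calls per round. When each machine holds $n\le K$ reusable samples, we show that the minimax error is, up to logarithmic factors,
$$\frac{LD^2}{KR}+\frac{\min\{\sigma,LD\}\,D}{\sqrt n\,R}+\frac{\sigma D}{\sqrt{Mn}}.$$
This rate can be polynomially faster than Local SGD, mini-batching and single-machine methods at once. The matching lower bound holds for bilinear games and all randomized algorithms. We then prove that reuse is indispensable. With one query per sample, no algorithm improves on the better of the mini-batch and single-machine methods by more than a logarithm. This holds even for a bounded, co-coercive saddle operator with additive Gaussian noise, in dimension $\widetilde O(R^2)$. The upper bound extends to composite and heterogeneous problems.

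## 1 Introduction

In federated learning, machines compute on their own data and communicate only occasionally (McMahan et al., 2017). The basic theoretical question is whether local computation and parallelism can be exploited together. Mini-batching uses every machine but takes one step per round. A single machine takes $K$ steps per round but ignores the data of the others. A good federated method should beat both.

Wang and Kale (2026) study local methods for smooth monotone VIs. With $L=D=1$, their benchmark is the rate of Local SGD for convex minimization,
$$\frac1{KR}+\frac{\sigma}{\sqrt{MKR}}+\frac{\sigma^{2/3}}{K^{1/3}R^{2/3}},$$
which they reach under additional assumptions such as co-coercivity or a bounded operator. The last term is a weighted geometric mean of $1/R$ and $\sigma/\sqrt{KR}$, so this benchmark never beats both baselines. Novoselov et al. (2026a) then showed that, for a general oracle of bounded variance, no algorithm does, up to a factor $\log(2M)$.

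That lower bound follows Woodworth et al. (2021) in using an oracle that reveals new information only on rare calls and rescales it when it does. It does not keep the individual sample operators $L$-Lipschitz. In a learning problem, by contrast, each sample operator is the gradient field of a smooth convex-concave loss, and a machine may evaluate it repeatedly. Woodworth et al. identify both features as possible ways around such lower bounds. We determine what each is worth for VIs.

**Table 1.** Rates for federated VIs with $L=D=1$, omitting logarithmic factors. "Regular" means that every sample operator is monotone and $L$-Lipschitz.

| Oracle | Reference | Bound | Type |
|---|---|---|---|
| Bounded variance | Wang and Kale (2026), LESGD | $\frac1{\sqrt KR}+\frac{\sigma}{\sqrt{MKR}}+\frac{\sigma^{2/3}}{K^{1/3}R^{2/3}}$ | upper |
| Bounded variance | Novoselov et al. (2026a) | $\frac1{KR}+\frac{\sigma}{\sqrt{MKR}}+\min\{\frac1R,\frac{\sigma}{\sqrt{KR}}\}$ | tight |
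| Regular, one query per sample | Theorem 1(a) | $\frac1{KR}+\frac{\sigma}{\sqrt{MKR}}+\min\{\frac1R,\frac{\sigma}{\sqrt{KR}}\}$ | tight |
| Regular, $n\le K$ reusable samples | Theorem 1(b) | $\frac1{KR}+\frac{\sigma}{\sqrt{Mn}}+\frac{\min\{\sigma,1\}}{\sqrt nR}$ | tight |
| Regular, unlimited reusable samples, $\sigma\ge1$ | Theorem 1(c) | $\frac1{\sqrt KR}+\frac{\sigma}{\sqrt{MKR}}$ | tight |

Our contributions are as follows.

- **A faster algorithm.** We give a local proximal method whose noise-dependent communication term is $\min\{\sigma,LD\}D/(\sqrt nR)$ (Theorem 2). The guarantee is dimension-free and concerns the population gap.
- **A matching lower bound.** This term is unavoidable, however many times the samples are queried (Theorem 3). In particular, a term $LD^2/(\sqrt KR)$ is necessary when $\sigma\ge LD$.
- **Necessity of reuse.** With one query per sample, regularity of the samples does not help. The baselines remain optimal even for additive Gaussian noise (Theorem 4).

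For example, let $\sigma=LD$ and give each machine $n$ samples. Reaching the accuracy of the pooled data takes $\widetilde\Theta(\sqrt M)$ rounds with reuse. Without reuse it takes $\widetilde\Omega(\sqrt{Mn})$ rounds, once $M$ exceeds a polylogarithmic threshold.

The main technical novelty is the instance behind Theorem 4. Additive noise cannot be aimed at the next link of a hard chain, and a machine can try to amplify a faint signal by querying far along its noisy estimate. We build a convex-concave game in which a player abandons the chain as soon as the opponent's query contains too much noise.

## 2 Related Work

**Variational Inequalities.** Stochastic mirror-prox has expected gap $O(LD^2/T+\sigma D/\sqrt T)$ after $T$ calls (Juditsky et al., 2011). Bilinear chains give deterministic lower bounds (Ouyang and Xu, 2021). Variance reduction for VIs was developed by Carmon et al. (2019) and Alacaoglu and Malitsky (2022). Our outer loop is the recursive regularization of Allen-Zhu (2018), which Chen and Luo (2024) and Bassily et al. (2023) applied to saddle problems.

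**Federated Optimization.** Woodworth et al. (2021) determined the convex minimax rate for general oracles. Sample reuse is known to save communication in convex minimization (Lee et al., 2017; Wang et al., 2017), and Novoselov et al. (2026b) compare fresh and repeated access under interpolation. Our inner loop is Point-SAGA (Defazio, 2016), with communication treated as an occasional proximal step, as in ProxSkip (Mishchenko et al., 2022). Our lower bounds draw on the wall function of Bubeck et al. (2019) and on the likelihood-ratio method of Simchowitz et al. (2018).

**Federated Variational Inequalities.** Local extragradient methods were analyzed by Beznosikov et al. (2022) and Wang and Kale (2026), and ProxSkip-type methods by Zhang et al. (2024). Affine operators with globally bounded variance admit better rates (Novoselov et al., 2026a). Under a uniform similarity assumption on the clients, Beznosikov et al. (2021) and Kovalev et al. (2022) obtain optimal communication bounds for the empirical problem. We assume no uniform similarity, count every sample evaluation, and prove lower bounds for i.i.d. data and unrestricted algorithms.

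## 3 Preliminaries

Let $\mathcal Z$ be a closed convex set that contains the origin and lies in the Euclidean ball of radius $D$. The error of a point is
$$\mathrm{err}(\bar z)=\sup_{z\in\mathcal Z}\langle V(z),\bar z-z\rangle .$$

**Definition 1.** An operator $V$ is *monotone* if $\langle V(z)-V(z'),z-z'\rangle\ge0$ for all $z,z'$. It is *$L$-co-coercive* if this inner product is at least $\|V(z)-V(z')\|^2/L$. It is a *saddle operator* if $V=(\nabla_xf,-\nabla_yf)$ for a convex-concave $f$.

**Assumption 1 (Regular Samples).** For every $\xi$, the operator $\widetilde V(\cdot,\xi)$ is monotone and $L$-Lipschitz on $\mathcal Z$. For every $z\in\mathcal Z$,
$$\mathbb E\widetilde V(z,\xi)=V(z),\qquad \mathbb E\|\widetilde V(z,\xi)-V(z)\|^2\le\sigma^2,\qquad \|V(z)\|\le G.$$

We take $G\ge2LD+\sigma$. It enters the bounds only through
$$\Lambda=\big\lceil\log_2\big(4KR(1+G/(LD))\big)\big\rceil .$$
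We write $\omega=\min\{\sigma,LD\}$. A tilde hides powers of $\Lambda$ and $\log(2M)$.

**Definition 2 (Algorithms).** In each of $R$ rounds, each of $M$ machines makes up to $K$ sequential oracle calls. All responses are shared at the end of the round. Computation and shared randomness are unrestricted, samples are accessible only through the oracle, and the output lies in $\mathcal Z$.

- With *single access*, every call uses a fresh sample.
- With *reuse*, each machine holds $n$ i.i.d. samples, and a call specifies a point and one of these samples.

Let $\mathcal E_{\rm single}$ and $\mathcal E_n$ be the minimax expected errors under Assumption 1 in the two models, for the worst dimension and set $\mathcal Z$.

## 4 Optimal Rates for Federated VIs

Our main result is the following. Here $C_0$ is a universal constant. The proof, given in Appendix E, combines the results of the next three subsections.

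**Theorem 1 (Minimax Rates).** Let $R\ge2$.

(a) With single access,
$$\mathcal E_{\rm single}=\widetilde\Theta\left(\frac{LD^2}{KR}+\min\left\{\frac{LD^2}{R},\frac{\sigma D}{\sqrt{KR}}\right\}+\frac{\sigma D}{\sqrt{MKR}}\right).$$

(b) If $3\Lambda\le n\le K$ and $R\ge C_0\Lambda$, then
$$\mathcal E_n=\widetilde\Theta\left(\frac{LD^2}{KR}+\frac{\omega D}{\sqrt n\,R}+\frac{\sigma D}{\sqrt{Mn}}\right).$$

(c) If $n\ge KR$, $K\ge2$ and $\sigma\ge LD$, then
$$\mathcal E_n=\widetilde\Theta\left(\frac{LD^2}{\sqrt K\,R}+\frac{\sigma D}{\sqrt{MKR}}\right).$$

### 4.1 Faster Rates by Sample Reuse

Like LIPPAX (Wang and Kale, 2026), Algorithm 1 takes inexact proximal steps. Here each step is taken on one stored sample and is corrected by a control variate. Averaging across machines is treated as one more sample, with index $0$.

The algorithm is written to cover Section 5 as well; for now $\phi=0$ and $\zeta=0$. Set
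$$b=\lfloor n/\Lambda\rfloor,\qquad P=\lfloor R/(C_0\Lambda)\rfloor,\qquad T=(b+1)P,\qquad \chi=\frac{\omega}{\sqrt b}+\zeta+\frac{LD\Lambda}{K},$$
$$\epsilon_0=\frac{768\chi}{P}+\frac{12\sigma}{\sqrt{Mb}},\qquad \delta_k=2^{-k}D,\qquad \mu_k=\frac{\epsilon_0}{\delta_k},\qquad \eta_k=\frac{\delta_k}{3b\chi}.$$

**Algorithm 1: Local Inexact Point-SAGA.** Set $c_0=0$. For $k=0,\dots,\Lambda-1$:

1. Let $\psi_k=\phi+\sum_{j\le k}\frac{\mu_j}2\|\cdot-c_j\|^2$ on $\mathcal Z$, and $\psi_k=+\infty$ elsewhere.
2. Each machine $m$ takes $b$ unused samples $\xi_1^m,\dots,\xi_b^m$. Let $\widehat V$ be the average of these $Mb$ sample operators, and compute $\widehat V(c_k)$.
3. Set $x^m=c_k$. Set $g_i^m=\widetilde V(c_k,\xi_i^m)-\widehat V(c_k)$ for $i\ge1$, and $g_0^m=-\sum_{i\ge1}g_i^m$.
4. Draw shared uniform indices $i_1,\dots,i_T\in\{0,\dots,b\}$, conditioned on at most $2P$ of them being $0$.
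5. For $t=1,\dots,T$, with $i=i_t$, each machine does the following.
   - Set $y^m=x^m+\eta_k\big(g_i^m-\frac1{b+1}\sum_{j=0}^bg_j^m\big)$.
   - If $i=0$, communicate and set $x^m=\frac1M\sum_{m'}y^{m'}$.
   - If $i\ge1$, let $x^m\in\mathcal Z$ be within $\delta_\Lambda/(12T)$ of the solution $x$ of $y^m\in x+\eta_k(\widetilde V(x,\xi_i^m)+\partial\psi_k(x))$.
   - Set $g_i^m=(y^m-x^m)/\eta_k$.
6. Let $c_{k+1}$ be the average of the iterates $x^m$ over all machines and all steps with $i_t\ge1$.

Return $c_\Lambda$.

**Theorem 2.** Suppose Assumption 1 holds, $3\Lambda\le n\le K$ and $R\ge C_0\Lambda$. Then Algorithm 1 runs within $R$ rounds of $K$ calls, and
$$\mathbb E[\mathrm{err}(c_\Lambda)]\le O(\Lambda^3)\left(\frac{LD^2}{KR}+\frac{\omega D}{\sqrt n\,R}+\frac{\sigma D}{\sqrt{Mn}}\right).$$

The proof is given in Appendix A. Each message consists of a single vector.

**Remark 1.** A fresh sample adds about $\eta^2\sigma^2$ to the squared client drift at every step. With stored samples and control variates, this cost is paid once per sample in each stage. The control variate for averaging is a sum of $b$ independent errors, so it costs only as much as the other $b$ control variates together.

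When fresh data are unlimited, a simpler method removes the drift term from the LESGD bound in Table 1. It is a distributed version of the method of Alacaoglu and Malitsky (2022), and its proof is in Appendix B.

**Proposition 1.** Let $n\ge KR$ and $K,R\ge2$. An algorithm that queries each sample at most twice has expected error $O\big(\frac{LD^2}{\sqrt KR}+\frac{\sigma D}{\sqrt{MKR}}\big)$.

### 4.2 A Matching Lower Bound

**Theorem 3.** Fix $M,K,R,n$, and let $\mathcal Z$ be the ball of radius $D$ in $\mathbb R^{2d}$ with $d$ sufficiently large. For every algorithm with reuse, there is a bilinear game satisfying Assumption 1 on which
$$\mathbb E[\mathrm{err}]\ge\frac{c\,\omega D}{\sqrt{\min\{n,K\}}\,R\log(2M)},$$
where $c>0$ is universal.

The proof is given in Appendix C. Each sample is a hidden chain plus a dense Gaussian matrix. What one machine learns about successive links decays geometrically, so pooling $M$ machines uncovers only $O(\log 2M)$ links per round. The variance of this instance is bounded on $\mathcal Z$, as Assumption 1 requires, but not on the whole space.

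### 4.3 No Faster Rates Without Reuse

**Theorem 4.** There are universal constants $c,C>0$ such that the following holds. Let $\mathcal Z$ be the ball of radius $D$ in $\mathbb R^{2d}$, where
$$d\ge CR^2\log^2(2R)\log(2MKR).$$
For every single-access algorithm, there is a bounded, $L$-co-coercive saddle operator $V$ on $\mathbb R^{2d}$, with a zero in $\mathcal Z$, such that the oracle
$$\widetilde V(z,\xi)=V(z)+\xi,\qquad \xi\sim\mathcal N\big(0,\tfrac{\sigma^2}{2d}I\big)$$
forces
$$\mathbb E[\mathrm{err}]\ge c\min\left\{\frac{LD^2}{R\log(2R)},\ \frac{\sigma D}{\sqrt{(K-1)R\log(2R)}}\right\}.$$
For $K=1$, the second entry is read as $+\infty$, even if $\sigma=0$. The queries and the output may lie anywhere in $\mathbb R^{2d}$.

The proof is given in Appendix D. The number of machines affects only the dimension, and only logarithmically. Thus boundedness, co-coercivity, saddle structure and state-independent noise, even taken together, do not allow a single-access method to beat both baselines by more than a logarithm.

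**Remark 2.** The instance encodes the game of naming the larger number in $\{0,\dots,N\}$, with the number $i$ represented by a sum $u_1+\dots+u_i$ of hidden orthonormal vectors. The strategy sets have diameter $\sqrt N$, but the payoff stays in $[-1,1]$. Each player may leave this game and instead charge the opponent more for being far from the strategy set. Since the payoff is bounded, a constant amount of noise in a query already makes leaving optimal. The queries that would amplify a weak signal are therefore those at which the chain is switched off.

## 5 Faster Rates for Composite and Heterogeneous VIs

Let $\phi$ be a known convex function that is $G$-Lipschitz on $\mathcal Z$, and define
$$\mathrm{err}_c(\bar z)=\sup_{z\in\mathcal Z}\big\{\langle V(z),\bar z-z\rangle+\phi(\bar z)-\phi(z)\big\}.$$
Let machine $m$ sample from its own distribution, which satisfies Assumption 1 with mean $V_m$. Put $V=\frac1M\sum_mV_m$, and suppose that $\frac1M\sum_m\|V_m(z)-V(z)\|^2\le\zeta^2$ on $\mathcal Z$.

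**Theorem 5.** If $3\Lambda\le n\le K$ and $R\ge C_0\Lambda$, then Algorithm 1 runs within $R$ rounds of $K$ calls, and
$$\mathbb E[\mathrm{err}_c(c_\Lambda)]\le O(\Lambda^3)\left(\frac{LD^2}{KR}+\frac{\omega D}{\sqrt n\,R}+\frac{\zeta D}{R}+\frac{\sigma D}{\sqrt{Mn}}\right).$$

The proof is given in Appendix A. The composite bound of Wang and Kale (2026) contains a term of order $G^{2/3}/R^{2/3}$, and their heterogeneous bound contains $\zeta D/\sqrt R$. With regular, reusable samples, the first disappears and the second improves to $\zeta D/R$.

## 6 Conclusion

For federated VIs with smooth monotone samples, local computation and parallelism combine when samples are reused, and in the worst case they do not combine otherwise. We determined the minimax rate, up to logarithmic factors, both for single access and for machines that can pass over their data in every round.

Some cases remain open. When $n>K$, our bounds need not match outside the regime of Theorem 1(c). In particular, we do not know whether $LD^2/(KR)+\sigma D/(\sqrt KR)+\sigma D/\sqrt{MKR}$ is achievable for $\sigma\ll LD$. We also prove no lower bound for the heterogeneity term, and we have not optimized the logarithms.

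## Appendix A. Proof of Theorems 2 and 5

It suffices to prove Theorem 5. Let $u_k$ be the unique solution of $0\in V(u)+\partial\psi_k(u)$. We use the following lemma, proved in Appendix A.1.

**Lemma 1.** If $\mathbb E\|c_k-u_k\|^2\le\delta_k^2$, then $\mathbb E\|c_{k+1}-u_k\|^2\le\delta_{k+1}^2$.

The monotone operator $V+\partial\psi_{k-1}$ contains $0$ at $u_{k-1}$ and contains $\mu_k(c_k-u_k)$ at $u_k$. Hence $\langle c_k-u_k,u_k-u_{k-1}\rangle\ge0$, which gives
$$\|c_k-u_k\|^2+\|u_k-u_{k-1}\|^2\le\|c_k-u_{k-1}\|^2 .$$
Since $\|c_0-u_0\|\le D$, induction with Lemma 1 shows that both terms on the left have expectation at most $\delta_k^2$.

Put $u=u_{\Lambda-1}$. For $k<\Lambda$, we have $\mathbb E\|u-c_k\|\le\sum_{j\ge k}\delta_j\le2\delta_k$. The vector $r=\sum_{k<\Lambda}\mu_k(c_k-u)$ therefore satisfies $\mathbb E\|r\|\le2\Lambda\epsilon_0$. By the definition of $u$ and monotonicity, every $z\in\mathcal Z$ satisfies
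$$\langle V(z),u-z\rangle+\phi(u)-\phi(z)\le\langle r,u-z\rangle\le2D\|r\|.$$
The function $\mathrm{err}_c$ is $2G$-Lipschitz on $\mathcal Z$, so
$$\mathbb E[\mathrm{err}_c(c_\Lambda)]\le4\Lambda D\epsilon_0+2G\delta_\Lambda\le4\Lambda D\epsilon_0+\frac{LD^2}{KR}.$$
Substituting the parameters gives the claimed bound.

It remains to count rounds. A proximal step is a composite VI whose single-valued part $\widetilde V(\cdot,\xi)+(\cdot-y)/\eta_k$ is $(1/\eta_k)$-strongly monotone and $(L+1/\eta_k)$-Lipschitz. Apply proximal extragradient with step $h=1/(2L+2/\eta_k)$. Its standard one-step inequality, with midpoint $x'$ and solution $x^*$, gives
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac34\|x'-x\|^2-\tfrac{2h}{\eta_k}\|x'-x^*\|^2\le\Big(1-\tfrac1{4(1+\eta_kL)}\Big)\|x-x^*\|^2 .$$
The initial distance is at most $2D$, and $T\le KR$. So $O((1+\eta_kL)\Lambda)$ calls reach the required accuracy. This is $O(K/b)$, because $\eta_kL\le K/(3b\Lambda)$ and $b\Lambda\le K$.

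A stage thus needs $O(PK)$ calls per machine and at most $2P+2$ averaging operations. It fits into $C_0P$ rounds for a universal $C_0$, so all stages fit into $R$ rounds. ∎

### A.1 Proof of Lemma 1

Drop the index $k$ from $u,c,\mu,\eta,\delta$. Bold letters denote $M$-tuples, with $\|\mathbf x\|^2=\frac1M\sum_m\|x^m\|^2$. A bar denotes the average over $i=0,\dots,b$. A step with index $i$ changes only $\mathbf x$ and $\mathbf g_i$, and satisfies
$$\mathbf x^++\eta\mathbf g_i^+=\mathbf x+\eta(\mathbf g_i-\bar{\mathbf g}).\tag{1}$$

Consider two states that are both updated according to (1), with the same uniform index $i$. Write $\Delta$ for their difference, and let $\Psi=\|\Delta\mathbf x\|^2+\eta^2\sum_{j=0}^b\|\Delta\mathbf g_j\|^2$. Then
$$\mathbb E_i\|\Delta\mathbf x^++\eta\Delta\mathbf g_i^+\|^2\le\|\Delta\mathbf x\|^2+\eta^2\mathbb E_i\|\Delta\mathbf g_i\|^2 .$$
Expanding the left side yields
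$$\mathbb E_i\big[\Psi^++2\eta\langle\Delta\mathbf g_i^+,\Delta\mathbf x^+\rangle\big]\le\Psi.\tag{2}$$

**Exact steps.** First take exact proximal steps and unconditioned indices. As the second state, use $\mathbf u=(u,\dots,u)$ together with
$$g_i^{*m}=\widetilde V(u,\xi_i^m)-\widehat V(u)\quad(i\ge1),\qquad g_0^{*m}=-\sum_{i\ge1}g_i^{*m}.$$
Since $\bar{\mathbf g}^*=0$, this constant state satisfies (1). Let $e=\widehat V(u)-V(u)$. The points $c$ and $u$ are independent of the samples of this stage, so $\mathbb E\|e\|^2\le\sigma^2/(Mb)$.

If $i=0$, the inner product in (2) vanishes, since $\Delta\mathbf x^+$ has equal components and those of $\Delta\mathbf g_0^+$ sum to zero. If $i\ge1$, then $g_i^{*m}+e\in\widetilde V(u,\xi_i^m)+\partial\psi_k(u)$. Strong monotonicity and Young's inequality give
$$2\langle\Delta\mathbf g_i^+,\Delta\mathbf x^+\rangle\ge\mu\|\mathbf x^+-\mathbf u\|^2-\|e\|^2/\mu .$$

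Next we bound the initial potential. Given $c$ and $u$, the vectors $a_i^m=\widetilde V(c,\xi_i^m)-\widetilde V(u,\xi_i^m)$ are independent, each with variance at most $4\omega^2$. Their means differ from $V(c)-V(u)$ by at most $2\zeta$ in root mean square over $m$. Initially $\Delta g_i^m$ is $a_i^m$ minus the empirical mean of all these vectors, and centering at the empirical mean minimizes a sum of squares. Therefore
$$\mathbb E\sum_{i\ge1}\|\Delta\mathbf g_i\|^2\le4b(\omega^2+\zeta^2),\qquad \mathbb E\|\Delta\mathbf g_0\|^2\le4b\omega^2+4b^2\zeta^2 .$$
Thus $\mathbb E\Psi_0\le\delta^2+8\eta^2b^2\chi^2\le2\delta^2$. Summing (2) gives
$$\mathbb E\sum_{t:\,i_t\ge1}\|\mathbf x_t-\mathbf u\|^2\le\frac{2\delta^2}{\eta\mu}+\frac{T\sigma^2}{\mu^2Mb}.$$

By Markov's inequality, the event in Step 4 has probability at least $1/2$. Conditioning on it at most doubles the expectation of a nonnegative variable. On this event at least $T/2$ indices are nonzero, because $b\ge3$. By Jensen's inequality, the output $c'$ of the exact stage satisfies
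$$\mathbb E\|c'-u\|^2\le\frac{8\delta^2}{\eta\mu T}+\frac{4\sigma^2}{\mu^2Mb}\le\frac{\delta^2}{32}+\frac{\delta^2}{36}\le\frac{\delta^2}{16}.$$

**Inexact steps.** By (2) and monotonicity, an exact step does not increase $\mathbb E\Psi$ between two arbitrary states. An error of size $\epsilon'=\delta_\Lambda/(12T)$ moves the state by at most $\sqrt2\epsilon'$ in the norm $\sqrt\Psi$. By Minkowski's inequality, the exact and inexact runs stay within $\sqrt2T\epsilon'$ in root mean square.

After the same conditioning and averaging, $(\mathbb E\|c_{k+1}-c'\|^2)^{1/2}\le2\sqrt2T\epsilon'\le\delta/4$. Adding the two errors gives $\delta/2=\delta_{k+1}$. ∎

## Appendix B. Proof of Proposition 1

Let
$$T=\lfloor K/2\rfloor,\qquad S=\lfloor R/2\rfloor,\qquad B=LD+\sigma\sqrt{TS/(MK)},\qquad \eta=\frac{D}{B\sqrt{2T}}.$$
Start from $w=z=0$ and run $S$ epochs of two rounds each. In the first round, average $MK$ fresh responses at $z$ to obtain $v$. In the second, one machine repeats the following $T$ times, with a fresh $\xi$ each time:
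$$\bar w=(1-\tfrac1T)w+\tfrac1Tz,\qquad x=\Pi_{\mathcal Z}(\bar w-\eta v),$$
$$g=v+\widetilde V(x,\xi)-\widetilde V(z,\xi),\qquad w^+=\Pi_{\mathcal Z}(\bar w-\eta g).$$
The next $z$ is the average of the $T$ new points $w^+$. The output is the average of all points $x$.

For $u\in\mathcal Z$, the extragradient inequality reads
$$2\eta\langle g,x-u\rangle\le\|\bar w-u\|^2-\|\bar w-x\|^2-\|w^+-u\|^2+\eta^2\|g-v\|^2 .$$
The difference of the first two terms is affine in $\bar w$, and $\eta^2L^2\le1/(2T)$. So the right side is at most
$$(1-\tfrac1T)\|w-u\|^2+\tfrac1T\|z-u\|^2-\|w^+-u\|^2-\tfrac1{2T}\|x-z\|^2 .$$
By Jensen's inequality, the potential $(1-\frac1T)\|w-u\|^2+\|z-u\|^2$ telescopes over epochs. Summing over all steps,
$$\sum\langle g,x-u\rangle\le\frac{D^2}{\eta}-\frac1{4\eta T}\sum\|x-z\|^2 .$$

Let $W=\mathbb E\sum\|x-z\|^2$. Write $V(x)-g=a+e$, where $e=V(z)-v$. The vectors $a$ are martingale differences with conditional second moment at most $L^2\|x-z\|^2$. The vectors $e$ are martingale differences across epochs, with second moment at most $\sigma^2/(MK)$. Splitting $x-u=(x-z)+(z-u)$ in the terms with $e$ gives
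$$\mathbb E\sup_{u\in\mathcal Z}\sum\langle a+e,x-u\rangle\le B\sqrt W+TD\sigma\sqrt{S/(MK)} .$$
Using monotonicity and maximizing over $W$,
$$TS\,\mathbb E[\mathrm{err}]\le\frac{D^2}\eta+\eta TB^2+TD\sigma\sqrt{\frac S{MK}}\le3DB\sqrt T+TD\sigma\sqrt{\frac S{MK}} .$$
Dividing by $TS$ finishes the proof. ∎

## Appendix C. Proof of Theorem 3

Both lower bounds use a uniformly random orthonormal family $U=(u_1,\dots,u_N)$ in $\mathbb R^d$. We bound the error averaged over $U$, so we may fix the random seed of the algorithm.

The *ancestors* of a query are all queries of earlier rounds, together with the earlier queries of the same machine in the same round. We treat the output as a query in round $R+1$. Each query is a function of the responses to its ancestors.

We use the standard bound $\mathbb P(|\langle u,e\rangle|>t)\le2e^{-d't^2/2}$ for a uniform unit vector $u\in\mathbb R^{d'}$ and $\|e\|\le1$. We also use the following lemma.

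**Lemma 2 (Change of Measure).** Consider finitely many observations. Given the past, let observation $t$ have law $\mathcal N(m_t,I)$ under $\mathbb P$ and $\mathcal N(m_t',I)$ under $\mathbb Q$. If $\sum_t\|m_t-m_t'\|^2\le B$ on an event $E$, then $\mathbb P(E)^2\le e^B\mathbb Q(E)$.

*Proof.* Let $H=\sum_t\|m_t-m'_t\|^2$ and $S=\sum_t\langle m_t-m_t',Y_t-m_t'\rangle$, where $Y_t$ are the observations. The likelihood ratio is $e^{S-H/2}$, and $\mathbb E_{\mathbb Q}e^{2S-2H}=1$. By Cauchy–Schwarz,
$$\mathbb P(E)^2\le\mathbb Q(E)\,\mathbb E_{\mathbb Q}[e^{2S-H}1_E]\le e^B\mathbb Q(E).\qquad∎$$

We apply the lemma conditionally on $U$. By Jensen's inequality, its conclusion survives averaging over $U$.

**The instance.** We may assume $\sigma>0$. Set
$$n'=\min\{n,K\},\qquad J=\lceil\log_4(2M)\rceil,\qquad N=3(R+1)J,$$
$$\gamma=\frac{\omega}{5D},\qquad \ell=\frac{\gamma}{17\sqrt{n'}},\qquad a=\frac D{\sqrt{2N}}.$$
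The sample operator is the saddle operator of
$$f(x,y;\xi)=x^\top(A+\gamma\xi)y+\ell a\langle u_1,y-x\rangle,\qquad A=\ell\sum_{i=2}^N(u_{i-1}u_i^\top-u_iu_{i-1}^\top).$$
Here $\xi$ is a $d\times d$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries, replaced by zero if $\|\xi\|>3$. Each sample operator is monotone, with Lipschitz constant at most $2\ell+3\gamma\le L$. The noise has mean zero, and its variance on $\mathcal Z$ is at most $\gamma^2D^2\le\sigma^2$.

The probability that any of the $Mn$ matrices is replaced tends to zero as $d\to\infty$. We may therefore analyze the Gaussian matrices themselves.

**Progress per round.** For a query $\nu$, let $\Pi_\nu$ project onto the span of the $x$- and $y$-parts of $\nu$ and of its ancestors. Call a query in round $r$ *good* if
$$\|\Pi_\nu u_j\|\le2^{rJ-j}\qquad\text{for all }j.$$
Fix $\nu$ in round $r$ and an index $j>rJ$, and put $\rho=2^{rJ-j}$. Let $E$ be the event that all ancestors of $\nu$ are good but $\|\Pi_\nu u_j\|>\rho$.

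Define $\mathbb Q$ by deleting from $A$ the terms that contain $u_j$. With $u_{N+1}=0$ and $v=u_{j-1}-u_{j+1}$, these terms are
$$\Delta=\ell(vu_j^\top-u_jv^\top).$$
Under $\mathbb Q$, given the responses and the other vectors, $u_j$ is uniform on a sphere in dimension $d-N+1$. The rank of $\Pi_\nu$ is bounded independently of $d$. A union bound over a $0.1$-net of the unit sphere of its range gives $\mathbb Q(E)\le e^{-d\rho^2/4}$ for large $d$.

The responses reveal linear functionals of the sample matrices. For each sample, orthonormalize these functionals in the order in which the ancestors reveal them. This puts the observations in the form of Lemma 2. The contribution of one sample to the sum of squared shifts is $d/\gamma^2$ times the squared norm of the projection of $\Delta$ onto the span of its revealed functionals.

Suppose the last ancestor to query this sample is $\nu'$, in round $r'$. Write $\Pi=\Pi_{\nu'}$ and $\rho'=2^{r'J-j}$. On $E$, the contribution is at most
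$$\frac d{\gamma^2}\big(\|\Pi\Delta\|_F^2+\|\Delta\Pi\|_F^2\big)\le\frac{2d\ell^2}{\gamma^2}\big(\|\Pi v\|^2+2\|\Pi u_j\|^2\big)\le\frac{17d\ell^2\rho'^2}{\gamma^2}.$$
At most $n'$ samples have $r'=r$, and at most $Mn'$ have any given $r'<r$. Since $M\sum_{t\ge1}4^{-Jt}\le1$, the total is at most
$$34dn'\ell^2\rho^2/\gamma^2\le d\rho^2/8 .$$
Lemma 2 gives $\mathbb P(E)\le e^{-d\rho^2/16}$.

If some query is not good, then some such query has only good ancestors. A union bound over $\nu$ and $j$ shows that all queries are good with probability tending to one as $d\to\infty$.

**The gap.** At $z=(aU\mathbf 1,aU\mathbf 1)\in\mathcal Z$, we have $V(z)=-\ell a(u_N,u_N)$. For a good output $(\hat x,\hat y)\in\mathcal Z$, both $|\langle u_N,\hat x\rangle|$ and $|\langle u_N,\hat y\rangle|$ are at most $2^{-2N/3}D\le a/2$. Testing at $z$ gives $\mathrm{err}\ge\ell a^2$. The error is always nonnegative, so $\mathbb E[\mathrm{err}]\ge\ell D^2/(4N)$ for large $d$. ∎

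## Appendix D. Proof of Theorem 4

Let $J$ be the least positive integer with $2^J\ge4096(R+1)J$. Set $N=(R+1)J$ and $\tau=1/(16N)$. Then
$$J=O(\log 2R),\qquad 2^J\le8192N,\qquad 2^{-J}\le\tau/256 .$$

**The instance.** For $0\le l\le N$, let
$$Q_l=\{v\in\mathbb R^N:\ 1\ge v_1\ge\dots\ge v_N\ge0,\ \ v_i=0\text{ for }i>l\}.$$
Let $\Theta_l$ be the compact convex set of all $(\alpha,p,v,h)$ with $h\in\mathbb R^d$ and
$$0\le\alpha\le1,\qquad p\in\alpha Q_l,\qquad v-p\in(1-\alpha)Q_l,\qquad\|h\|\le6(2-\alpha).$$
These constraints imply $v\in Q_l$ and $0\le p\le v$. The variable $\alpha$ is the weight with which a player stays in the game.

For $\theta=(\alpha,p,v,h)$ and $\theta'=(\beta,q,w,g)$, use the conventions $p_0=\alpha$, $q_0=\beta$, $v_0=w_0=1$ and $p_{N+1}=q_{N+1}=0$. For $x,y\in\mathbb R^d$, define
$$\begin{aligned}\Phi={}&\sum_{i=1}^N(p_{i-1}q_i-p_iq_{i-1})+\beta-\alpha+\tau\langle\mathbf 1,v-w\rangle\\&+\langle g,x-Uv\rangle-\frac{\|g\|^2}{64}-\langle h,y-Uw\rangle+\frac{\|h\|^2}{64}.\end{aligned}$$
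Let $F_l(x,y)=\min_{\theta\in\Theta_l}\max_{\theta'\in\Theta_l}\Phi$. Let $V_l(x,y)=(g,h)$, evaluated at a saddle point of this inner game. Exchanging $(x,\theta)$ with $(y,\theta')$ negates $\Phi$, so every statement below has a symmetric counterpart. Note that $V_l$ depends only on $u_1,\dots,u_l$.

**Lemma 3.** The operator $V_l$ is well defined, $32$-co-coercive and bounded by $17$. It is the saddle operator of the convex-concave function $F_l$. At every inner saddle point:

1. $g=c(x-Uv)$, where $c=\min\{32,\ 6(2-\beta)/\|x-Uv\|\}$.
2. If $\|x-Uv\|>3/4$, then $\beta=0$, $q=0$ and $\|g\|=12$.

Write $x^\perp$ for the component of $x$ orthogonal to all of $u_1,\dots,u_N$. Call $(x,y)$ *$k$-blind* if, for every $i>k$,
$$|\langle u_i,x\rangle|\le\max\{2^{k-i},2^{-J}\}\,\|x^\perp\|,$$
and the same holds for $y$. This property is invariant under scaling.

**Lemma 4.** If $z$ is $k$-blind and $k<j\le N$, then $\|V_N(z)-V_{j-1}(z)\|\le140\cdot2^{k-j}$. If also $j\ge k+J$, then $V_N(z)=V_{j-1}(z)$.

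**Lemma 5.** The operator $V_N$ has a zero in the ball of radius $2\sqrt N$. Every $(N-J)$-blind point has error at least $1$ with respect to this ball.

We prove the theorem from these lemmas. Set
$$a=\frac{D}{2\sqrt N},\qquad \ell=\min\left\{\frac L{32},\frac{\sigma}{800a\sqrt{K-1}}\right\},\qquad V(z)=\ell aV_N(z/a).$$
The claim is trivial if $K>1$ and $\sigma=0$, so exclude this case. By Lemmas 3 and 5, $V$ has the stated structural properties.

Call a query in round $r$ *good* if it is $(r-1)J$-blind. Fix a query in round $r$, put $k=(r-1)J$, and fix $j>k$. Let $\rho=\max\{2^{k-j},2^{-J}\}$. Let $E$ be the event that all ancestors are good but this query violates blindness at index $j$. Define $\mathbb Q$ by replacing $V_N$ with $V_{j-1}$.

Under $\mathbb Q$, given the responses and the other vectors, $u_j$ is uniform on a sphere in dimension $d-N+1\ge d/2$. Let $x'$ be the projection of $x$ onto that subspace. Since $\|x'\|^2=\langle u_j,x\rangle^2+\|x^\perp\|^2$, a violation by $x$ implies $|\langle u_j,x'\rangle|>\rho\|x'\|/\sqrt2$. Accounting for both $x$ and $y$,
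$$\mathbb Q(E)\le4e^{-d\rho^2/8}.$$

On $E$, Lemma 4 shows that the two oracles have equal means at all queries of earlier rounds. At each of the at most $K-1$ remaining ancestors, the means differ by at most $140\ell a\rho$. The normalized sum of squared shifts is therefore at most
$$\frac{2d}{\sigma^2}(K-1)(140\ell a\rho)^2\le\frac{d\rho^2}{16}.$$
Lemma 2 gives $\mathbb P(E)\le2e^{-d\rho^2/32}$. If $K=1$, the two runs coincide on $E$ when given the same noise, so this bound also holds for $\sigma=0$.

Take a union bound over the at most $MKR+1$ queries and the $N$ indices. All queries are good with probability at least $1/2$ as soon as $d\ge32\cdot4^J\log(8MKRN)$, which the hypothesis on $d$ ensures. In that event the output is $(N-J)$-blind, and Lemma 5 gives error at least $\ell a^2$. The error is always nonnegative, because $V$ has a zero in $\mathcal Z$. Hence
$$\mathbb E[\mathrm{err}]\ge\frac12\min\left\{\frac{LD^2}{128N},\frac{\sigma D}{1600\sqrt{(K-1)N}}\right\}.$$
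Since $N=O(R\log2R)$, the theorem follows. ∎

### D.1 Proof of Lemma 3

The function $\Phi$ is jointly convex in $(x,\theta)$ and jointly concave in $(y,\theta')$. By the minimax theorem, inner saddle points exist and $F_l$ is convex-concave.

Write $\vartheta=(\theta,\theta')$. The inner saddle operator $\mathcal F=(\nabla_\theta\Phi,-\nabla_{\theta'}\Phi)$ has components
$$\mathcal F_\alpha=q_1-1,\qquad \mathcal F_{p_i}=q_{i+1}-q_{i-1},\qquad \mathcal F_v=\tau\mathbf 1-U^\top g,\qquad \mathcal F_h=\tfrac h{32}-(y-Uw),$$
together with their symmetric counterparts. Its linear part is skew-symmetric apart from the terms $g/32$ and $h/32$. For fixed $(x,y)$, this gives
$$\langle\Delta\mathcal F,\Delta\vartheta\rangle=\tfrac1{32}\|\Delta(g,h)\|^2 .\tag{3}$$
Adding the optimality conditions at two inputs therefore yields
$$\langle\Delta(g,h),\Delta(x,y)\rangle\ge\tfrac1{32}\|\Delta(g,h)\|^2 .$$
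This proves uniqueness of $(g,h)$ and co-coercivity. The constraints give $\|V_l\|\le12\sqrt2\le17$.

Keeping $\theta'$ fixed shows that $F_l(x',y)\ge F_l(x,y)+\langle g,x'-x\rangle$. So $g$ is a subgradient of $F_l$ in $x$, and likewise $h$ is a subgradient of $-F_l$ in $y$. Both are continuous in $(x,y)$, so they are the partial gradients.

Item 1 is the maximization over $g$ with the other variables fixed.

For item 2, let $r=\|x-Uv\|>3/4$. By item 1, $\|g\|=6(2-\beta)$. Consider the feasible deviation $(0,0,w,12g/\|g\|)$. The first sum in $\Phi$ equals
$$\sum_{i=1}^Nq_i(p_{i-1}-p_{i+1})-\beta p_1\le\beta(p_0+p_1)-\beta p_1\le\beta .$$
So the deviation loses at most $2\beta$ in this sum and the term $\beta$ together. In the terms containing $g$, it gains
$$6\beta r-\frac{144-\|g\|^2}{64}\ge6\beta\Big(r-\frac38\Big)\ge\frac94\beta .$$
Optimality forces $\beta=0$. ∎

### D.2 Proof of Lemma 4

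Put $\varepsilon_i=2^{k-i}$, $x_i=\langle u_i,x\rangle$, $s=\max\{1,\|x^\perp\|\}$ and $s'=\max\{1,\|y^\perp\|\}$. Consider a saddle point of the inner game at any level $l$. Since $c\le32$ and $c\|x^\perp\|\le\|g\|\le12$, we have $cs\le32$. Blindness then gives
$$c|x_i|\le cs\,\varepsilon_i+\tau/2\qquad(i>k).\tag{4}$$

**Step 1: the strategies decay geometrically.** Let $j>k$. Zeroing the coordinates $i\ge j$ of $p$ and $v$ is a feasible deviation. Since $\langle u_i,g\rangle=c(x_i-v_i)$, optimality gives
$$c\sum_{i\ge j}v_i^2\le\sum_{i\ge j}p_i(q_{i-1}-q_{i+1})+\sum_{i\ge j}v_i(cx_i-\tau).$$
The sequences $p,q,v$ are nonincreasing. With (4), this implies
$$cv_j^2\le2p_jq_{j-1}+v_j(2cs\,\varepsilon_j-\tau/2).$$

If $p_jq_{j-1}>0$, then $\alpha,\beta>0$, and Lemma 3 gives $s=s'=1$ and $c\ge8$. So in every case
$$2p_jq_{j-1}\le cs\,v_j\,\frac{w_{j-1}}{4s'}.$$
Let $m_j=\max\{v_j/s,\ w_j/s'\}$. Dividing by $csv_j$ when $v_j>0$, and using symmetry,
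$$m_j\le\big(m_{j-1}/4+2\varepsilon_j-\tau/64\big)_+ .$$
Since $m_k\le1$, induction yields
$$m_j\le(4\varepsilon_j-\tau/64)_+\qquad(j>k).\tag{5}$$
For $j\ge k+J$, the right side is zero. The saddle point at level $N$ is then feasible at level $j-1$, which proves the second claim of the lemma.

**Step 2: comparing two levels.** Let $\vartheta$ be a saddle point at level $N$ and $\vartheta^\circ$ one at level $j-1$. Define
$$S_x=\sum_{i\ge j}v_i(\langle u_i,g^\circ\rangle-\tau),\qquad S_y=\sum_{i\ge j}w_i(\langle u_i,h^\circ\rangle-\tau).$$
For $i\ge j$, we have $\langle u_i,g^\circ\rangle=c^\circ x_i$. Thus (4) and (5) give
$$S_x\le64v_j\varepsilon_j\le256s\,\varepsilon_j^2,\qquad S_y\le256s'\varepsilon_j^2 .\tag{6}$$

*Case $s=s'=1$.* Let $\bar\vartheta$ be $\vartheta$ with the coordinates $i\ge j$ of $p,v,q,w$ set to zero. Test the optimality of $\vartheta$ against $\vartheta^\circ$, and that of $\vartheta^\circ$ against $\bar\vartheta$. By (3),
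$$\begin{aligned}\tfrac1{32}\|V_N(z)-V_{j-1}(z)\|^2&\le-\langle\mathcal F(\vartheta^\circ),\vartheta-\bar\vartheta\rangle\\&=p_jq^\circ_{j-1}+q_jp^\circ_{j-1}+S_x+S_y\le576\,\varepsilon_j^2 .\end{aligned}$$
The last step uses $p_j,q_j\le4\varepsilon_j$ and $p^\circ_{j-1},q^\circ_{j-1}\le8\varepsilon_j$. The claim follows because $32\cdot576<140^2$.

*Case $s>1$.* The case $s'>1$ is symmetric. By Lemma 3, $\beta=\beta^\circ=0$ and $q=q^\circ=0$. So $v$ minimizes $\langle\tau\mathbf 1-U^\top g,\cdot\rangle$ over $Q_N$, and $w$ minimizes $\langle\tau\mathbf 1-U^\top h,\cdot\rangle$ over $Q_N$. The same holds at level $j-1$. Testing each pair of conditions as in the first case gives
$$\langle g-g^\circ,U(v^\circ-v)\rangle\le S_x,\qquad\langle h-h^\circ,U(w^\circ-w)\rangle\le S_y .\tag{7}$$

We have $U(v^\circ-v)=g/c-g^\circ/c^\circ$ and $\|g\|=\|g^\circ\|=12$. The first inner product in (7) therefore equals
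$$\tfrac12\big(\tfrac1c+\tfrac1{c^\circ}\big)\|g-g^\circ\|^2\ge\tfrac s{32}\|g-g^\circ\|^2 .$$

The second inner product is at least $\frac{s'}{32}\|h-h^\circ\|^2$. If $s'>1$, the same argument applies. If $s'=1$, note that $(\alpha,h)$ maximizes $\alpha+\langle h,y-Uw\rangle-\|h\|^2/64$ over the set $\{0\le\alpha\le1,\ \|h\|\le6(2-\alpha)\}$. The same holds for $(\alpha^\circ,h^\circ)$ with $w^\circ$, and adding the two optimality conditions gives the bound.

Combining these bounds with (6) and (7),
$$\|V_N(z)-V_{j-1}(z)\|^2\le2\cdot32\cdot256\,\varepsilon_j^2<140^2\varepsilon_j^2 .\qquad∎$$

### D.3 Proof of Lemma 5

Take $\alpha=\beta=1$ and $p=v=q=w=\mathbf 1$. Against this opponent, the part of the minimizer's objective that depends on $(\alpha,p,v)$ is
$$-p_N+\langle\tau\mathbf 1-U^\top g,v\rangle .\tag{8}$$

For $g=0$, expression (8) is at least $(\tau N-1)p_N\ge\tau N-1$, and our choice attains this value. So $g=h=0$ completes a saddle point at $x=y=U\mathbf 1$. This point is a zero of $V_N$ and has norm $\sqrt{2N}$.

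For $g=U(\tau\mathbf 1-e_N)$, expression (8) equals $v_N-p_N\ge0$, so our choice is again optimal. Also $\|g\|\le1$. Hence at $x=y=U\mathbf 1+g/32$, which lies in the ball, we have $V_N(x,y)=(g,g)$.

Let $(\hat x,\hat y)$ be $(N-J)$-blind. If $\|\hat x\|,\|\hat y\|\le4\sqrt N$, then
$$\langle g,\hat x-x\rangle\ge-4\tau N-4\sqrt N\,2^{-J}+(1-\tau N)-\tfrac1{32}>\tfrac12 .$$
The same holds for $\hat y$, so the error is at least $1$.

Otherwise, suppose by symmetry that $\|\hat x\|>4\sqrt N$. Test at $(x,0)$ with $x=2\sqrt N\hat x/\|\hat x\|$. Here $\|x-Uv\|\ge\sqrt N$, so $\beta=0$ and $\|g\|=12$. By Lemma 3, $h=-c'Uw$ for some $c'>0$. Comparing $w$ with $0$ gives $\tau\langle\mathbf 1,w\rangle+c'\|w\|^2\le0$, so $w=0$ and $h=0$.

Since $\|Uv\|\le\sqrt N$, we have $\langle g,x/\|x\|\rangle\ge12\sqrt N/(3\sqrt N)=4$. The error is therefore at least $4(\|\hat x\|-2\sqrt N)\ge1$. ∎
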